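\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\sieve}{\texttt{Sieve}}
\newcommand{\rdff}{\texttt{RobustDFF}}
\newcommand{\srdff}{\texttt{SR-DFF}}

\title{Robust Discriminative Feature Feedback,\\ One Rule at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{learning from discriminative feature feedback}, a teacher corrects each wrong prediction with a label and a feature that tells two instances apart. Dasgupta and Sabato proved a mistake bound for this model that tolerates teacher errors and does not involve the number of features. We give a shorter route to their result. Our learner keeps a single rule and hands the examples it declines to a fresh copy of itself. The analysis has one step: the copy receives a stream with fewer components or fewer exceptions. For $m$ components and $k$ exceptions this gives at most $m^2+(m+1)k$ mistakes, which implies both the adversarial and the stochastic guarantee of Dasgupta and Sabato. The same dichotomy proves the exact bound for their own adversarial algorithm, with one of its hypotheses removed.
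\end{abstract}

\section{Introduction}

An annotator who rejects a prediction can often say what was wrong with it. If the learner calls a bat a bird because it resembles a sparrow, the annotator can point out that the bat has fur. \citet{DDRS18} formalized this exchange as \emph{discriminative feature feedback}. They showed that $m^2$ mistakes suffice when the instance space consists of $m$ suitably separated components and the teacher is always right.

\citet{DS20} allowed the teacher to be wrong on $k$ \emph{exceptions}. Their main result (Theorem~3 there) is that if at most $s$ exceptions are similar to one another, then their algorithm \rdff\ makes at most
\begin{equation}\label{eq:ds}
(m+k)\big((s+1)(m-1)+k+2\big)
\end{equation}
mistakes. The proof takes five lemmas. A second algorithm, with a much longer analysis, deals with i.i.d.\ streams.

The simplest earlier proof that we know of such a guarantee is due to \citet{S23}. Her algorithm \srdff\ trusts every feature and discards a rule after $m$ wrong predictions, which gives the better bound $O(m^2+mk)$. Its analysis classifies rules by whether they are valid and whether they are corrupted, and follows the list of rules through four lemmas: an invariant for conjunctions, the absence of duplicate rules, a description of the deleted rules, and a count of all rules. \citet{BLS25} treat general teacher classes by restarting the entire learner. In the present model this gives a bound of order $(k+1)m^2$, which does not imply (\ref{eq:ds}) for small $s$.

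\textbf{Our contributions.}
We first arrange the learner as a recursion, so that there is no list of rules to analyze (Theorem~\ref{thm:sieve}). A rule affects the rest of the learner only through the subsequence that it passes on, and one short lemma shows that this subsequence has lost an exception or an entire component. Rules are never compared with one another, and what has been lost cannot return, because a subsequence contains nothing new.

Second, we use the same dichotomy to prove (\ref{eq:ds}) for \rdff\ itself, without the assumption on similar exceptions (Theorem~\ref{thm:rdff}). Finally, we derive a parameter-free learner (Corollary~\ref{cor:free}) and the stochastic guarantee (Theorem~\ref{thm:stat}), in a few lines each. None of the proofs relies on an earlier result about the model.

Several ingredients are inherited. Rules made of a representative and the features returned against it come from \citet{DDRS18}, as does the observation that such a rule errs at most once per component. Stopping a rule after $m$ errors, and blaming a spoiled rule on one exception, are ideas of \citet{S23}. Our learner can be viewed as \srdff\ modified to consult its rules oldest first and to open a rule for every uncovered example, and our bound is essentially hers.\footnote{Her Theorem~1 states $m(m-1)+mk$, and its proof counts the mistakes made by existing rules. Adding the at most $m+k$ mistakes that create rules gives $m^2+(m+1)k$.} What we add is the recursive formulation and the one-step proof that it allows. Its shape is that of the pipelined sieve of Eratosthenes \citep[see][]{H78}.

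\section{Preliminaries}

Let $c^*:\X\to\Y$ be the target concept. A \emph{representation} is a cover of $\X$ by at most $m$ \emph{components}, unknown to the learner. Each component $G$ has a label $\ell(G)$, and each $x\in\X$ is assigned a component $G(x)$ that contains it. Whenever $\ell(G)\neq\ell(G')$, there is a Boolean feature $\phi(G,G')$ that is true on all of $G$ and false on all of $G'$.

The learner starts with one labeled example $(x_0,y_0)$. In each round it receives an example $x$, predicts a label, and offers as explanation an earlier example $\hx$ with that label. If the prediction is wrong, the teacher returns $c^*(x)$ and a feature. In either case, the learner knows $c^*(x)$ when the round ends.

The examples in an unknown set $M\subseteq\X$ are \emph{exceptions}. The teacher is constrained only outside $M$:
\begin{itemize}
\item If $x\notin M$, then $c^*(x)=\ell(G(x))$.
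\item If $x,\hx\notin M$ and the prediction is wrong, then the returned feature is $\phi(G(x),G(\hx))$.
\end{itemize}
As in the proofs of \citet{DS20}, $k$ bounds the number of rounds in which an exception arrives. If examples may recur and one knows only that $|M|\le k$, it suffices to answer repeated examples from memory. This costs no mistakes, and the algorithms below then see each exception at most once.

\citet{DS20} also assume that for every $\hx\notin M$ and every feature $\phi$, at most $s$ exceptions elicit $\phi$ against $\hx$. This is the bound on similar exceptions, and we will not use it.

\section{Sieving in an adversarial setting}

Here the examples, and all feedback that involves exceptions, may be chosen adaptively. We prove two theorems. The first concerns the recursive learner, which we call \sieve.

\begin{thm}\label{thm:sieve}
If there is a representation of size at most $m$ with at most $k$ exceptions, then \sieve\ makes at most $m^2+(m+1)k$ mistakes.
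\end{thm}

This is less than $(m+k)(m+1)$, which is at most (\ref{eq:ds}) for all $s,k\ge0$. The second theorem concerns \rdff, which takes two thresholds as input in addition to $m$. We denote them by $s$ and $\kappa$.

\begin{thm}\label{thm:rdff}
Under the same assumption, for any integers $s,\kappa\ge0$, \rdff\ makes at most $(m+k)\big((s+1)(m-1)+\kappa+2\big)$ mistakes.
\end{thm}

Taking $\kappa=k$ gives the theorem of \citet{DS20}, with the same algorithm and the same constants. In both proofs we fix an arbitrary finite prefix of a run.

\subsection{Recursive algorithm for the adversarial setting}

\sieve\ appears as Alg.~\ref{alg:sieve}. All copies share the example $(x_0,y_0)$, and a copy is created when an example is first passed to it. Since a new copy answers its first example, every example is answered by exactly one copy. Each copy makes at most $m+1$ mistakes of its own: one on its first example, and one for each entry of $F$.

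\begin{algorithm}[h]
\caption{\sieve: one rule, followed by a copy of itself}
\label{alg:sieve}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Max.\ components $m$.
\State On the first example $\hx$, predict $y_0$ with explanation $x_0$.
\State $\hy\gets c^*(\hx)$; \ $F\gets$ empty list.
\For{each later example $x$}
  \If{$|F|=m$, or some feature in $F$ is true on $x$}\label{line:pass}
    \State Pass $x$ to the next copy of \sieve.
  \Else
    \State Predict $\hy$ with explanation $\hx$.
    \State If this is wrong, append the returned feature to $F$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Mistake bound for the recursive algorithm}

For a sequence $S$ of examples, let $k(S)$ be the number of its entries that are exceptions, and let $m(S):=|\{G(x)\mid x\in S\}|$. Neither quantity increases on passing to a subsequence.

\begin{lemma}\label{lem:peel}
Suppose that a copy receives a non-empty sequence $S$ and passes on $S'$. Then either $k(S')<k(S)$, or $m(S')<m(S)$ and the copy makes at most $m$ mistakes.
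\end{lemma}

\begin{proof}
If the copy answers an exception, then $k(S')<k(S)$. Suppose that it answers none; in particular, $\hx\notin M$. Then each entry of $F$ comes from a mistake on some $x$ with $G(x)\neq G(\hx)$, and is true on all of $G(x)$ and false on all of $G(\hx)$. After that mistake all of $G(x)$ is passed on, so no component contributes twice. Hence $|F|\le m-1$ throughout, and the copy makes at most $m$ mistakes. Moreover, neither condition in line~\ref{line:pass} ever holds for an example of $G(\hx)$. This component is therefore absent from $S'$.
\end{proof}

Theorem~\ref{thm:sieve} follows by summing over the copies. The first alternative occurs at most $k$ times and costs at most $m+1$ mistakes each time. The second occurs at most $m$ times and costs at most $m$ each time. \qed

\subsection{Mistake bound for the original algorithm}

We recall \rdff. A rule consists of a representative $\hx$, a conjunction $C$, and a counter for each feature. Suppose that the current example $x$ satisfies the conjunction of no rule. Then the algorithm predicts $y_0$ with explanation $x_0$, and if this is wrong, it creates a rule with representative $x$, an empty conjunction and zero counters. Otherwise, it picks any satisfied rule and predicts $c^*(\hx)$ with explanation $\hx$. If this is wrong, it increments the rule's counter for the returned feature $\phi$ and takes one of two steps:
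\begin{itemize}
\item[(a)] If that counter exceeds $s$, it is reset to zero and $\neg\phi$ is added to $C$. The rule is deleted if now $|C|\ge m$.
\item[(b)] Otherwise, the rule is deleted if its counters, omitting the $m-1-|C|$ largest, sum to more than $\kappa$.
\end{itemize}
The first half of the following proof is the dichotomy of Lemma~\ref{lem:peel}. The second half is a shortened form of the count in Lemma~8 of \citet{DS20}.

\begin{proof}[Proof of Theorem~\ref{thm:rdff}]
Assign each mistake to the rule that made it or was created by it. At most $k$ rules are assigned a mistake on an exception. Any other rule receives only features of the form $\phi(G,G(\hx))$, of which there are at most $m-1$. A returned feature is true on the current example, so it is not returned to this rule again once its negation is in $C$. Thus $|C|\le m-1$ and at most $m-1-|C|$ counters are non-zero, and the rule is never deleted. All of $G(\hx)$ always satisfies $C$, so no later rule has its representative in $G(\hx)$. There are therefore at most $m$ such rules, and at most $m+k$ rules in all.

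Now take any rule, at the last time it survives step (b), or at its creation if there is no such time. Let $r:=|C|$ and $b:=m-1-r$. Each literal accounts for $s+1$ wrong predictions, the $b$ largest counters for at most $s$ each, and the remaining counters for at most $\kappa$ together. Every later wrong prediction that the rule survives adds a literal, so there are at most $b$ of these. Including the mistakes that create and delete it, the rule is assigned at most
\[
(s+1)r+sb+\kappa+b+2=(s+1)(m-1)+\kappa+2
\]
mistakes.
\end{proof}

When $s=\kappa=0$, step (b) never occurs and \rdff\ coincides with \srdff. Theorem~\ref{thm:rdff} thus covers that algorithm too.

\subsection{Mistake bound without known parameters}

The proof of Lemma~\ref{lem:peel} is unchanged if the limit on $|F|$ in line~\ref{line:pass} is any integer that is at least $m$, whatever limits the other copies use. We can therefore dispense with knowing $m$ by varying the limit along the recursion, in the manner of the universal restart schedule of \citet{LSZ93}.

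\begin{cor}\label{cor:free}
Let the $j$th copy of \sieve\ use as its limit the largest power of two that divides $j$. Under the assumption of Theorem~\ref{thm:sieve}, the number of mistakes is at most $N(2+\log_2N)$, where $N:=2m(m+k)$.
\end{cor}

\begin{proof}
Let $p\in[m,2m)$ be a power of two. Copies $p,2p,\ldots,(m+k)p$ have limits at least $m$. By Lemma~\ref{lem:peel}, each of them that receives an example lowers $m(S)+k(S)$, which is initially at most $m+k$. So no example gets past copy $(m+k)p\le N$. Among the first $N$ copies, each limit $2^i\le N$ occurs at most $N/2^i$ times, so the limits sum to at most $N(1+\log_2N)$. Each copy makes at most one mistake more than its limit.
\end{proof}

This saves a logarithmic factor over the parameter-free bound of \citet[Theorem~2]{S23}, which is $32U\log^2(8U)$ for $U=m(m-1)+mk$.

\section{Sieving in a stochastic setting}

Now let the $n$ examples be i.i.d., each being an exception with probability at most $\epsilon$. For $\epsilon\le\frac14$ and $\delta\le e^{-2}$, \citet[Theorem~9]{DS20} use a separate algorithm, \texttt{StRoDFF}, to obtain with probability $1-\delta$ a mistake rate of
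\begin{equation}\label{eq:stat}
O\Big((\sigma m+\epsilon)\,m\log(1/\delta)+m^2\log^2(n/\delta)/\sqrt n\Big),
\end{equation}
where $\sigma$ bounds the mass of similar exceptions. We do not analyze that algorithm, since \sieve\ attains this rate as it stands. \citet{S23} noted that a mistake bound linear in $k$ controls the expected rate; the following is the high-probability version.

\begin{thm}\label{thm:stat}
For any $\epsilon\in[0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the mistake rate of \sieve\ on $n$ examples is at most
\[
2(m+1)\epsilon+\frac{m^2+(m+1)\ln(1/\delta)}{n}.
\]
\end{thm}

\begin{proof}
The number $K$ of rounds with an exception satisfies $\mathbb{E}[e^K]\le(1+(e-1)\epsilon)^n\le e^{2\epsilon n}$. By Markov's inequality, $K\le2\epsilon n+\ln(1/\delta)$ with probability at least $1-\delta$. Since \sieve\ does not take $k$ as input, Theorem~\ref{thm:sieve} applies with $k=K$.
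\end{proof}

For $\delta\le e^{-2}$, the first term is at most $2\epsilon m\ln(1/\delta)$ and the second is at most $3m^2\ln(1/\delta)/n$. This implies (\ref{eq:stat}) for every $\sigma\ge0$.

\section{Conclusion}

A rule that is allowed $m$ errors removes from the stream either an exception or a whole component. Applied recursively, this fact gives feature-independent guarantees for adversarial and stochastic streams with one algorithm. It also explains why \rdff\ works even when its thresholds fail to screen out the exceptions: each exception is answered only once, and so can spoil only one rule.

\end{document}
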